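# Dimension-Free Confidence Bands for Recourse Problems whose Right-Hand Side has a Lipschitz Score

Claude

*Autonomous unpublished manuscript*

## Abstract

Pflug obtained nonasymptotic confidence bands for recourse problems from the metric entropy of the cost functions and of their derivatives. These bands widen with the number of decision variables. We remove this dependence under two conditions. The costs are $L$-Lipschitz in the decision, and the right-hand side has a positive density whose logarithm has curvature at most $\sigma^{-2}$, in absolute value, along the shifts caused by the decision. On a ball of radius $R$, the uniform sampling error of objective differences is then at most of order $LR\min\{1,(1+R/\sigma)/\sqrt n\}$ for every sample size $n$. Linear recourse problems attain this order. Under quadratic growth, a dimension-free $n^{-1/2}$ bound for the solutions follows. For the derivatives of convex costs, the best dimension-free rate is exactly $n^{-1/4}$.

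## 1 Introduction

We study the program

$$\min_{x\in X}\,[c(x)+F(x)],\qquad F(x)=\int f(x,\omega)\,P(d\omega),\qquad X\subseteq\mathbb R^d. \tag{1}$$

Its empirical version replaces $F$ by $F_n(x)=\frac1n\sum_{i=1}^n f(x,\omega_i)$, where the $\omega_i$ are i.i.d. with law $P$. The main example is linear recourse with $m$ second-stage constraints,

$$f(x,\omega)=\min\{q^\top y\mid Wy=h-Tx,\ y\ge0\},\qquad \omega=(q,W,T,h). \tag{2}$$

Put $D_n=F_n-F$, and let $B$ be the closed Euclidean ball with center $x_0$ and radius $R$. Three quantities describe the approximation. The first two are

$$\Delta_n^\pm(R)=\sup_{x\in B}\pm\,[D_n(x)-D_n(x_0)],\qquad 
\Lambda_n(R)=\sup_{x,y\in B,\ x\ne y}\frac{|D_n(x)-D_n(y)|}{\|x-y\|}. \tag{3}$$

The third is the distance between an empirical minimizer $X_n$ and a true minimizer $x^*$. Bounds for $\Delta_n^\pm$, together with an interval for the single number $F(x_0)$, give a band for $F$.

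Pflug [19] treats such quantities by bracketing entropy and Talagrand's inequality. He shows that the functions (2) inherit the covering exponent $v$ of $X$. Under a bounded-density assumption, their derivatives have exponent $2v$. The first result gives the rate $n^{-1/4}$ for $\|X_n-x^*\|$. The second controls $\Lambda_n$ and gives the rate $n^{-1/2}$. In both, the constants grow with $v$, and $v=d$ for a bounded set with interior.

Later bounds also contain an entropy or chaining term [11, 17]. On a ball the general order is $LR\sqrt{d/n}$, and Feldman [8] showed that convexity does not improve it. Vector contraction allows one to replace $d$ by $m$ [16], and this too is tight up to logarithms [21]. Entropy-free results for convex programs concern the optimal value [10], or the minimizers of strongly convex or regularized problems [14, 22]. For arbitrary minimizers of a convex problem, the worst optimality gap is of order $d/n+1/\sqrt n$ up to logarithms [5, 8]. For derivatives, there are strong laws [23], and rates for (2) under density conditions, with constants depending on the number of dual vertices [6].

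In [19] a density serves only to make the entropy of the derivatives finite. We ask whether it can do more: *if the right-hand side has a regular density, is the entropy term needed at all?*

We answer this for Lipschitz costs and positive densities whose logarithm has bounded second derivatives (Assumption A1). This class contains the normal, logistic and Student laws, and the components of $h$ may be dependent.

- For $\Delta_n^\pm$, the dimension is replaced by $(1+R/\sigma)^2$, with no logarithmic loss. The bound is sharp and needs no convexity.
- Under quadratic growth, $\sqrt n\|X_n-x^*\|$ has a dimension-free Gaussian tail bound for every $n$.
- For convex costs, $\Lambda_n$ also has a dimension-free bound, but the best possible rate is $n^{-1/4}$.

A bounded density is not sufficient, and under A1 the bracketing entropy can still diverge with the dimension. The proof therefore uses a different tool, the relative entropy along the heat flow.

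Section 2 states the band and derives the bounds for the solutions. Section 3 proves the key inequality. Linear recourse and sharpness are treated in section 4, and derivatives in section 5. Section 6 returns to metric entropy. Standard facts (F1)–(F4) and a regularity lemma are collected in the appendix.

## 2 Confidence bands and bounds for the solutions

Let $\omega=(\eta,h)$, where $h\in\mathbb R^m$ and the random vector $\eta$ contains all other data. We consider jointly measurable costs

$$f(x,\omega)=\varphi(h-Tx,\eta),\qquad T=T(\eta)\in\mathbb R^{m\times d}.$$

Matrix norms are operator norms.

**Assumption A1.**

(i) For all $\omega$, the function $f(\cdot,\omega)$ is $L$-Lipschitz on $\mathbb R^d$, and $E|f(0,\omega)|<\infty$.

(ii) Given $\eta$, the vector $h$ has a positive $C^2$ density $p_\eta$ with
$$\|T^\top\,\nabla^2\log p_\eta(v)\,T\|\le\sigma^{-2}\qquad\text{for all }v\in\mathbb R^m .$$

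Throughout, $K=208$. We have not tried to optimize this constant.

**Theorem 1.** Under A1, for all $x_0$, $R>0$, $n\ge1$, $M\ge0$ and either sign,

$$E\,\Delta_n^\pm(R)\le K\,\frac{LR}{\sqrt n}\Big(1+\frac R\sigma\Big), \tag{4}$$

$$P\Big\{\Delta_n^\pm(R)>\frac{LR}{\sqrt n}\Big[K\Big(1+\frac R\sigma\Big)+M\Big]\Big\}\le e^{-M^2/2}. \tag{5}$$

The proof is in section 3. In a particular family of models, $L$, $R$ and $\sigma$ may themselves vary with the dimension. The theorem improves the order $\sqrt{\min(d,m)/n}$ when $1+R/\sigma$ is small compared with $\sqrt{\min(d,m)}$.

Write $\Phi=c+F$. In the next result neither $X$ nor $c$ needs to be convex.

**Theorem 2.** Assume A1. Let $x^*$ minimize $\Phi$ on $X$, and let $X_n$ be any measurable minimizer of $c+F_n$ on $X$.

(i) If $\|x-x^*\|\le R$ on $X$, then with probability at least $1-e^{-M^2/2}$,
$$\Phi(X_n)-\Phi(x^*)\le \frac{LR}{\sqrt n}\,[K(1+R/\sigma)+M].$$

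(ii) If $\Phi(x)\ge\Phi(x^*)+\kappa\|x-x^*\|^2$ on $X$ for some $\kappa>0$, then for all $n$ and all $M\ge4K(1+4L/(\kappa\sigma))$,
$$P\{\sqrt n\,\|X_n-x^*\|>ML/\kappa\}\le2e^{-M^2/32}.$$

**Proof.** Take $x_0=x^*$ and $r=\|X_n-x^*\|$. Optimality of $X_n$ gives

$$\Phi(X_n)-\Phi(x^*)\le D_n(x^*)-D_n(X_n)\le\Delta_n^-(r)\le 2Lr .$$

Together with (5), this proves (i). Under the growth condition it also shows that $r\le2L/\kappa$.

Put $r_j=2^jML/(\kappa\sqrt n)$. If $r>r_0$, then $r_j<r\le2r_j$ for some $j\ge0$ with $r_j<2L/\kappa$. For this $j$,

$$\Delta_n^-(2r_j)>\kappa r_j^2=\frac{2Lr_j}{\sqrt n}\,2^{j-1}M .$$

Since $K(1+2r_j/\sigma)\le M/4$, inequality (5) bounds the probability of the last event by $\exp(-4^jM^2/32)$. Summation over $j$ gives (ii). □

## 3 Relative entropy and transport

Write $H(\cdot|\cdot)$ for relative entropy and $\mathcal I(P|Q)=\int\|\nabla\log(dP/dQ)\|^2dP$ for relative Fisher information. The Kantorovich distance is

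$$\rho(\nu,\mu)=\sup\Big\{\int\phi\,d(\nu-\mu):\ \phi\text{ is 1-Lipschitz}\Big\}.$$

Let $\gamma_t=N(0,tI)$. A law and its density are denoted by the same letter.

In this section $(\zeta_i,g_i)$, $1\le i\le n$, are independent pairs with $g_i\in\mathbb R^d$. The conditional law $\lambda_i$ of $g_i$ given $\zeta_i$ has a positive $C^2$ density with

$$I\preceq-\nabla^2\log\lambda_i\preceq3I. \tag{6}$$

Let $\hat x$ be a measurable function of all the pairs. We assume that it takes finitely many values and that $\|\hat x\|\le R$. Its unconditional law is $\pi$. Define

$$\nu_i=\text{law of }\hat x+g_i\text{ given }\zeta_i,\qquad \mu_i=\pi*\lambda_i .$$

These two laws would agree if $\hat x$ did not depend on the $i$-th pair. The key inequality says that they are close on average, however $\hat x$ is chosen.

**Proposition 1.** In this setting,
$$\frac1n\sum_{i=1}^nE\,\rho(\nu_i,\mu_i)\le K\,\frac{R(1+R)}{\sqrt n}.$$

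We smooth both laws. Put

$$\lambda_{i,t}=\lambda_i*\gamma_t,\quad s_{i,t}=\nabla\log\lambda_{i,t},\quad \nu_{i,t}=\nu_i*\gamma_{2t},\quad \mu_{i,t}=\mu_i*\gamma_{2t},$$

and let $H_i(t)=H(\nu_{i,t}|\mu_{i,t})$ and $\rho_i(t)=\rho(\nu_{i,t},\mu_{i,t})$. All of these depend on $\zeta_i$.

Bounding a selection bias by mutual information goes back to Russo and Zou [20] and Xu and Raginsky [25]. Gaussian perturbations of the selected point are used in [15, 26], and (7) below is a bound of that kind. Its right side is not integrable at $t=0$, so we need the finer estimate (8). The monotonicity behind (8) is related to Gross's proof of hypercontractivity (see [1]) and to the converse for the Gaussian broadcast channel [2].

**Lemma 1.** For $t>0$ and $0<\tau\le\min(1,R^{-2})$,

$$\sum_iE\,H_i(t)\le\frac{R^2}{2t}, \tag{7}$$

$$\sum_iE\int_0^\tau H_i(t)\,dt\le30R^2. \tag{8}$$

**Proof.** Take standard normal vectors $\xi_0,\dots,\xi_n$, independent of each other and of the data. For a given $t$, put

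$$w=\hat x+\sqrt t\,\xi_0,\qquad b_i=g_i+\sqrt t\,\xi_i .$$

Let $P_i$ be the law of $(w,b_i)$ given $\zeta_i$, and let $Q_i=(\pi*\gamma_t)\otimes\lambda_{i,t}$. The sum $Y=w+b_i$ has law $\nu_{i,t}$ under $P_i$ and law $\mu_{i,t}$ under $Q_i$. Define

$$J_i(t)=E\,H(P_i|Q_i),\qquad \alpha_i=\nabla_{b_i}\log(dP_i/dQ_i).$$

Thus $J_i(t)$ is the mutual information between $w$ and $(\zeta_i,b_i)$.

*Step 1: total information.* Condition on $(\zeta_1,\dots,\zeta_n)$. Let $r_t$ be the density of the conditional law of $(w,b_1,\dots,b_n)$ with respect to $\gamma_t\otimes\lambda_{1,t}\otimes\dots\otimes\lambda_{n,t}$. Let $U(t)$ be the corresponding relative entropy.

The two laws have the same marginal in $(b_1,\dots,b_n)$. Hence $U(t)$ is the mean relative entropy, with respect to $\gamma_t$, of the law of $w$ given all $\zeta_i$ and $b_i$. That law is a mixture of laws $N(x,tI)$ with $\|x\|\le R$. By convexity, $U(t)\le R^2/(2t)$. The pairs $(\zeta_i,b_i)$ are independent, so (F3) gives

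$$\sum_iE\,H_i(t)\le\sum_iJ_i(t)\le E\,U(t)\le\frac{R^2}{2t}. \tag{9}$$

This proves (7).

*Step 2: a monotone quantity.* Keep the same conditioning. Let $\mathcal I_w$ and $\mathcal I_b$ be the means of $\|\nabla_w\log r_t\|^2$ and of $\sum_i\|\nabla_{b_i}\log r_t\|^2$. Both laws in Step 1 follow the heat flow, so $U'=-\frac12(\mathcal I_w+\mathcal I_b)$ by (F4). The logarithmic Sobolev inequality for $\gamma_t$, applied to the conditional law of $w$, gives $U\le\frac t2\mathcal I_w$. Therefore

$$(tU)'\le-\tfrac t2\,\mathcal I_b .$$

Since $0\le tU\le R^2/2$, it follows that $\int_0^1t\,\mathcal I_b\,dt\le R^2$. Integrating out the variables with index different from $i$ shows that

$$\alpha_i=E[\nabla_{b_i}\log r_t\mid w,\zeta_i,b_i].$$

By Jensen's inequality,

$$\int_0^1t\sum_iE\|\alpha_i\|^2\,dt\le R^2. \tag{10}$$

*Step 3: comparison of scores.* Fix $i$ and $\zeta_i$, and drop the index. Let $P^y$ and $Q^y$ be the conditional laws given $Y=y$. Differentiation of the densities of $Y$ gives

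$$\nabla\log\nu_t(y)=E_{P^y}[\alpha+s_t(b)],\qquad \nabla\log\mu_t(y)=E_{Q^y}[s_t(b)].$$

Under $Q$ we may write $w=x+\sqrt t\,\xi_0$, where $x\sim\pi$, $\xi_0$ and $b$ are independent. Given $x$ and $Y=y$, the density of $b$ is proportional to $\lambda_t(b)\gamma_t(y-x-b)$. By Lemma 3(i), this density satisfies the hypothesis of (F2) with parameter $t$, and $s_t$ is 3-Lipschitz.

For a unit vector $e$, the variable $e^\top s_t(b)$ therefore has conditional variance factor $9t$. By (16), its conditional mean is $e^\top s_{2t}(y-x)$. As $x$ varies, this mean stays in an interval of length $6R$. So $e^\top s_t(b)$ has variance factor $9(t+R^2)$ under $Q^y$. By (F1),

$$\|E_{P^y}s_t(b)-E_{Q^y}s_t(b)\|^2\le18(t+R^2)\,H(P^y|Q^y).$$

Averaging over $y$ and $\zeta_i$ and using the chain rule, we obtain

$$E\,\mathcal I(\nu_{i,t}|\mu_{i,t})\le2E\|\alpha_i\|^2+36(t+R^2)J_i(t). \tag{11}$$

By (F4), $H_i'=-\mathcal I(\nu_{i,t}|\mu_{i,t})$. Consequently

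$$\int_0^\tau H_i(t)\,dt=\tau H_i(\tau)+\int_0^\tau t\,\mathcal I(\nu_{i,t}|\mu_{i,t})\,dt .$$

By (9)–(11), the left side of (8) is at most

$$\tfrac12R^2+2R^2+18R^2(\tfrac12\tau^2+R^2\tau)\le30R^2.\qquad\square$$

We now pass from the integrated entropy to the distance $\rho$. The method of Otto and Villani [18] would integrate $\sqrt{\mathcal I}$, which (10) does not control near $t=0$. Instead we let the test function evolve. We use infimal convolution as in [3] and the regularization of Lasry and Lions [12]. The restriction on the Hessian was suggested by the dual problems of weak transport [9].

**Lemma 2.** Fix $i$ and $\zeta_i$. For $0\le a<b\le1$ and $0<\epsilon\le1/104$,

$$\rho_i(a)\le\rho_i(b)+\epsilon\,[2+27R^2(b-a)]+\frac3\epsilon\int_a^bH_i(t)\,dt. \tag{12}$$

**Proof.** Drop the index. Since $\rho(t)$ is continuous, we may assume $a>0$. It suffices to consider a bounded 1-Lipschitz test function $\phi$. Put

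$$\theta(z)=\sup_u\,\{\epsilon\phi(u)-\|u-z\|^2/8\}.$$

This function is bounded and $\epsilon$-Lipschitz, and $\theta+\|\cdot\|^2/8$ is convex. Moreover, for all $y$,

$$\theta(y)\le\epsilon\phi(y)+2\epsilon^2,\qquad \inf_z\{\theta(z)+\tfrac12\|y-z\|^2\}\ge\epsilon\phi(y). \tag{13}$$

Mollification preserves the Lipschitz and convexity properties and changes (13) by an arbitrarily small amount. We may thus assume that $\theta$ has bounded derivatives of all orders.

*Step 1: the evolution.* On $[a,b]$, solve

$$\partial_t\theta_t=2\Delta\theta_t+3\,s_{2t}^\top\nabla\theta_t,\qquad\theta_a=\theta,$$

where $\Delta$ is the Laplacian. By Lemma 3(ii) and Kolmogorov's equation, there is a classical solution with bounded space derivatives. It is given by $\theta_t(z)=E\,\theta(Z_{t-a})$, where

$$dZ_r=3s_{2(t-r)}(Z_r)\,dr+2\,d\beta_r,\qquad Z_0=z,$$

and $\beta$ is a Brownian motion. Let $Z'$ and $Z''$ be the first two derivatives with respect to $z$ in a unit direction $e$. They satisfy

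$$\dot Z'=3(\nabla s)Z',\qquad \dot Z''=3(\nabla s)Z''+3\nabla^2s\,[Z',Z'],$$

with initial values $e$ and $0$. Since $\nabla s\preceq0$, Lemma 3 gives

$$\|Z'\|\le1,\qquad \|Z''\|\le\int_0^1\frac{18}{\sqrt{2u}}\,du\le26 .$$

Therefore

$$\|\nabla\theta_t\|\le\epsilon,\qquad \nabla^2\theta_t\succeq-(\tfrac14+26\epsilon)I\succeq-\tfrac12I .$$

*Step 2: infimal convolution.* Define

$$\psi_t(y)=\min_z\{\theta_t(z)+\tfrac12\|y-z\|^2\},\qquad G(t)=\int\psi_t\,d\nu_t-\int\theta_t\,d\mu_t .$$

The minimizer $z=z(y)$ is determined by $y=z+\nabla\theta_t(z)$. This map is a diffeomorphism of $\mathbb R^d$ with Jacobian $A=I+\nabla^2\theta_t(z)\succeq I/2$. We have

$$\partial_t\psi_t(y)=(\partial_t\theta_t)(z),\qquad\nabla^2\psi_t(y)=I-A^{-1}.$$

The space derivatives are bounded, the time derivatives grow at most linearly, and the measures have Gaussian tails. We may therefore differentiate under the integrals. As $\partial_t\nu_t=\Delta\nu_t$,

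$$\frac d{dt}\int\psi_t\,d\nu_t=\int\big[\operatorname{tr}(I-A^{-1})+2\operatorname{tr}(A-I)+3s_{2t}(z)^\top\nabla\theta_t(z)\big]\,\nu_t(dy).$$

For $\ell\ge1/2$,

$$1-\ell^{-1}+2(\ell-1)\ge3\log\ell .$$

Indeed, the difference vanishes at $\ell=1$ and has derivative $(2\ell-1)(\ell-1)/\ell^2$. Apply this inequality to the eigenvalues of $A$, and put

$$u(y)=-\log\det A-s_{2t}(z)^\top\nabla\theta_t(z).$$

With (F1) we get

$$\frac d{dt}\int\psi_t\,d\nu_t\ge-3\int u\,d\nu_t\ge-3H(t)-3\log\int e^u\,d\mu_t. \tag{14}$$

*Step 3: change of variables.* Let $\chi=(\nabla\log\mu_t-s_{2t})^\top\nabla\theta_t$. By Lemma 3(iii), $|\chi|\le3R\epsilon$ and $\nabla^2\log\mu_t\preceq9R^2I$. The substitution $y=z+\nabla\theta_t(z)$ cancels the determinant. Taylor's formula for $\log\mu_t$ and Hoeffding's lemma then give

$$\begin{aligned}
\int e^u\,d\mu_t&=\int e^{-s_{2t}(z)^\top\nabla\theta_t(z)}\,\mu_t(z+\nabla\theta_t(z))\,dz\\
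&\le e^{9R^2\epsilon^2/2}\int e^\chi\,d\mu_t\ \le\ \exp\Big(\int\chi\,d\mu_t+9R^2\epsilon^2\Big).
\end{aligned}$$

On the other hand, integration by parts yields

$$\frac d{dt}\int\theta_t\,d\mu_t=3\int(\Delta\theta_t+s_{2t}^\top\nabla\theta_t)\,d\mu_t=-3\int\chi\,d\mu_t .$$

On subtracting this from (14), the terms with $\chi$ cancel, and

$$G'(t)\ge-3H(t)-27R^2\epsilon^2 .$$

By (13), $G(a)\ge\epsilon\int\phi\,d(\nu_a-\mu_a)-2\epsilon^2$. Since $\psi_b\le\theta_b$ and $\theta_b$ is $\epsilon$-Lipschitz, $G(b)\le\epsilon\rho(b)$. Integrate over $[a,b]$, divide by $\epsilon$, and take the supremum over $\phi$. □

**Proof of Proposition 1.** Both $\nu_i$ and $\mu_i$ are within distance $R$ of $\lambda_i$. If $\sqrt n<104R$, the claim follows from $2R\le208R^2/\sqrt n$. Assume therefore that $\sqrt n\ge104R$.

Let $\bar\rho(t)$ and $\bar H(t)$ be the averages over $i$ of $E\rho_i(t)$ and $EH_i(t)$. Let $k\ge0$ be the least integer with $2^k\ge R$. Put $t_{-1}=0$ and $t_j=4^{j-k}$ for $0\le j\le k$. Then $R^2t_j\le4^j$. By Lemma 1, the integral of $\bar H$ over $[t_{j-1},t_j]$ is at most $30R^2/n$ for $j=0$, and at most $R^2/n$ for $j\ge1$.

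Apply Lemma 2 on this interval with $\epsilon=2^{-j}R/\sqrt n$. Summation over $j$ gives

$$\bar\rho(0)\le\bar\rho(1)+\frac R{\sqrt n}\Big(119+32\sum_{j=1}^k2^j\Big)\le\bar\rho(1)+\frac R{\sqrt n}(119+128R).$$

Under $\mu_{i,1}=\pi*\lambda_i*\gamma_2$, every 1-Lipschitz function has variance factor $R^2+1+2$. By (F1) and (7),

$$\bar\rho(1)\le\sqrt{2(R^2+3)\bar H(1)}\le\frac{R(2+R)}{\sqrt n}.$$

The two estimates give the claim. □

**Proof of Theorem 1.** After translating and rescaling $x$, we may assume $x_0=0$ and $\sigma=1$. Take $g\sim\gamma_{1/2}$ in $\mathbb R^d$, independent of $\omega$, and set

$$v=h+Tg,\qquad \zeta=(\eta,v),\qquad \phi(y,\zeta)=\varphi(v-Ty,\eta).$$

Then $f(x,\omega)=\phi(x+g,\zeta)$, and $\phi(\cdot,\zeta)$ is $L$-Lipschitz. Given $\zeta$, the density of $g$ is proportional to $e^{-\|g\|^2}p_\eta(v-Tg)$. By A1(ii) it satisfies (6). Make this construction independently for each observation.

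Let $\hat x$ maximize $\pm D_n$ over a finite subset of $B$ containing $0$. We have $ED_n(0)=0$ and $E\int\phi(\cdot,\zeta_i)\,d\mu_i=\int F\,d\pi$. Hence

$$E\big[\pm(D_n(\hat x)-D_n(0))\big]=\pm\frac1n\sum_iE\int\phi(\cdot,\zeta_i)\,d(\nu_i-\mu_i)\le\frac Ln\sum_iE\rho(\nu_i,\mu_i).$$

Apply Proposition 1 and let the finite set increase to a dense subset of $B$. This proves (4).

Replacing one observation changes $\Delta_n^\pm(R)$ by at most $2LR/n$. The bounded differences inequality [4] now gives (5). □

## 4 The linear recourse problem

For the costs (2), take $\eta=(q,W,T)$. Suppose that the dual polyhedron $\{u:W^\top u\le q\}$ is nonempty and bounded. Then

$$f(x,\omega)=\max\{u^\top(h-Tx)\mid W^\top u\le q\}.$$

So A1(i) holds if $\|T^\top u\|\le L$ for all dual feasible $u$ and $f(0,\cdot)$ is integrable. Condition A1(ii) holds, for instance, for the following conditional laws of $h$:

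- a nonsingular normal law with covariance $\Sigma$, if $\|T^\top\Sigma^{-1}T\|\le\sigma^{-2}$;
- independent logistic components with scales at least $s$, if $\|T\|^2/(2s^2)\le\sigma^{-2}$;
- independent Student components with $k$ degrees of freedom and scales at least $s$, if $(1+1/k)\|T\|^2/s^2\le\sigma^{-2}$.

In these cases Theorems 1 and 2 do not involve the number of rows, columns or dual vertices.

For the lower bounds we use the recourse function

$$\max_jv_j=\min\{y_+-y_-\mid y_+-y_--y_j=v_j\ \text{for all }j,\ y\ge0\}, \tag{15}$$

whose dual polyhedron is the unit simplex. The next construction adapts the random-coordinate examples of [22, 8].

**Theorem 3.**

(i) There is a universal $c_0>0$ with the following property. For all $L,R,\sigma>0$, some linear recourse problem satisfies A1 and, for all $n$,
$$E\,\Delta_n^+(R)\ge c_0\,LR\,\min\Big\{1,\frac{1+R/\sigma}{\sqrt n}\Big\}.$$

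(ii) Let $p$ be any density supported in $[0,1]$. There are linear recourse problems with $L=1$, in which the $h_j$ are i.i.d. with density $p$ and independent of $\eta$, such that for every $n$,
$$\liminf_{d\to\infty}E\,\Delta_n^+(1)\ge\tfrac12Eh_1>0 .$$

Since $\Delta_n^+(R)\le2LR$, part (i) and Theorem 1 determine the worst case up to a universal factor. Part (ii) shows that a bounded smooth density cannot replace A1(ii).

**Proof.** By scaling, let $L=1$. Take $x_0=0$ and

$$f(x,\omega)=\max_{j\le d}\,(h_j+\eta_jx_j),$$

where the $h_j$ are i.i.d. and the $\eta_j$ are independent fair signs, independent of $h$. Put $a_\pm=E\max(h_1\pm R,h_2,\dots,h_d)$. Let $\bar\eta_j$ be the sample mean of the $j$-th sign.

Given all the signs, $D_n(\pm Re_j)-D_n(0)$ has mean $\pm\frac12(a_+-a_-)\bar\eta_j$. By Jensen's inequality,

$$E\,\Delta_n^+(R)\ge\tfrac12(a_+-a_-)\,E\max_{j\le d}|\bar\eta_j| .$$

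For (i), take $h_j\sim N(0,\sigma^2)$ and $d=\lfloor\exp(R^2/(8\sigma^2))\rfloor$. Then $a_+\ge R$ and $a_-\le\sigma\sqrt{2\log d}\le R/2$. The standard lower bound for binomial tails (see [13, Chapter 4]) gives

$$E\max_{j\le d}|\bar\eta_j|\ge c_1\min\{1,\sqrt{\log(2d)/n}\}$$

with a universal $c_1>0$. It remains to note that $\log(2d)\ge\max\{\log2,\,R^2/(8\sigma^2)\}$.

For (ii), we have $a_+\ge1+Eh_1$ and $a_-\le1$. For fixed $n$, $E\max_j|\bar\eta_j|\to1$ as $d\to\infty$. □

## 5 Classes of derivatives

In [19] the rate $n^{-1/2}$ for the solutions is deduced from the same rate for $\Lambda_n$. The following theorem shows that this route cannot be made dimension-free. Its first part uses the familiar passage from values to subgradients by convexity; compare [7].

**Theorem 4.**

(i) Assume A1, and let $f(\cdot,\omega)$ be convex for every $\omega$. With probability at least $1-2e^{-M^2/2}$,
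$$\Lambda_n(R)\le\sup_{x\in B}\ \sup_{v\in\partial F_n(x)}\|v-\nabla F(x)\|\le\frac{L}{n^{1/4}}\Big[13K\Big(1+\frac R\sigma\Big)+4M\Big].$$

(ii) For every $n$ there is a linear recourse problem, of size depending on $n$, with deterministic $q,W,T$ and normal $h$, which satisfies A1 with $L=\sqrt5$ and $\sigma=1$ and for which
$$E\,\Lambda_n(1)\ge\tfrac16\,n^{-1/4}.$$

**Proof.** (i) First let $\sigma=1$, and use the representation from the proof of Theorem 1. It gives $\nabla F(x)=E\,\nabla\phi(x+g,\zeta)$. By (6), the translates of the conditional law of $g$ by $x$ and $x'$ have relative entropy at most $\frac32\|x-x'\|^2$. By (F1), $\nabla F$ is $\sqrt3L$-Lipschitz. For general $\sigma$ the constant is $\sqrt3L/\sigma$.

For $v\in\partial F_n(x)$, a unit vector $e$ and $\delta>0$, convexity now gives

$$\delta\,e^\top(v-\nabla F(x))\le D_n(x+\delta e)-D_n(x)+L\delta^2/\sigma .$$

Choose $\delta=(R+\sigma)n^{-1/4}$, and apply (5) with both signs and radius $2(R+\sigma)$. With the stated probability, for all $x\in B$ and all such $v$,

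$$\|v-\nabla F(x)\|\le Ln^{-1/4}\,[\,4K(3+2R/\sigma)+4M+1+R/\sigma\,].$$

This implies the second inequality. The first follows by integration along segments.

(ii) Put $\delta=n^{-1/4}/3$ and $\mathcal A=\delta\mathbb Z\cap[-2,2]$. The decision has one coordinate $x_\circ$ and further coordinates $x_{aj}$, for $a\in\mathcal A$ and $1\le j\le N$. Let $\xi$ be a standard normal vector with the same coordinates, and define

$$f(x,\xi)=\max_{a,j}\,\{a(x_\circ+\xi_\circ)-a^2/2+x_{aj}+\xi_{aj}\}.$$

By (15) this is a linear recourse problem. The matrix $T$ has full row rank, its rows have norm at most $\sqrt5$, and $h$ is normal with covariance $TT^\top$. Since $T^\top(TT^\top)^{-1}T$ is a projection, A1 holds as stated. Take $x_0=0$.

Keep $n$ fixed and let $N\to\infty$. Denote the observations by $\xi^i$. For each $i$ and $a$,

$$\max_j\xi^i_{aj}-\sqrt{2\log N}\to0\quad\text{in probability}.$$

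When $x_\circ=0$, the expression being maximized for observation $i$ equals

$$\tfrac12(\xi^i_\circ)^2-\tfrac12(a-\xi^i_\circ)^2+x_{aj}+\xi^i_{aj}.$$

Thus at $x=0$, with probability tending to one, each observation has a unique maximizing pair, whose $a$ is the grid point nearest to $\xi^i_\circ$.

Let $S=\{i:|\xi_\circ^i|\le1\}$. For $i\in S$, let $a_i$ be the grid point in $[\xi^i_\circ+2\delta,\ \xi^i_\circ+3\delta)$, and let $j_i$ maximize $\xi^i_{a_ij}$. Let $\hat x$ have the entry $n^{-1/2}$ at the positions $(a_i,j_i)$, $i\in S$, and zero elsewhere. Then $\|\hat x\|\le1$.

For $k\ne i$, the variable $\xi^k_{a_ij_i}$ is standard normal. With probability tending to one, that position therefore plays no role for observation $k$. For observation $i$, the gain $n^{-1/2}=9\delta^2$ exceeds the loss $\frac12(a_i-\xi_\circ^i)^2\le\frac92\delta^2$.

Hence, with probability tending to one, the unique maximizing pair at $\hat x$ is $(a_i,j_i)$ for $i\in S$, and is unchanged for $i\notin S$. The partial derivative $\partial_\circ f$ is the maximizing $a$. On this event,

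$$\partial_\circ F_n(\hat x)-\partial_\circ F_n(0)\ge\tfrac32\,\delta\,|S|/n .$$

Next consider any deterministic $x$ with $x_\circ=0$ and at most $n$ nonzero entries, all in $[0,1]$. For a fresh observation, the maximizers at $x$ and at $0$ can differ only if the former lies in the support of $x$. Uniformly over such $x$,

$$|\partial_\circ F(x)-\partial_\circ F(0)|\le4n\,P\{\xi_{01}+1\ge\max_j\xi_{0j}\}\to0 .$$

On the event above, $D_n$ is continuously differentiable near $0$ and near $\hat x$. So $2\Lambda_n(1)\ge\partial_\circ D_n(\hat x)-\partial_\circ D_n(0)$, and

$$\liminf_{N\to\infty}E\,\Lambda_n(1)\ge\tfrac34\,\delta\,P\{|\xi_\circ|\le1\}>\tfrac16\,n^{-1/4}.\qquad\square$$

## 6 A comparison with metric entropy

In [19], a class has covering type $(v,V)$ if, for every $\epsilon>0$, it is covered by at most $(V/\epsilon)^v$ brackets $[l,u]$ with $\|u-l\|_{L_2(P)}\le\epsilon$. Under A1, ordinary entropy and bracketing entropy behave differently.

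**Theorem 5.**

(i) Assume A1 and let $0<\epsilon\le LR$. If $N$ of the functions $f(x,\cdot)-f(x_0,\cdot)$, $x\in B$, are $\epsilon$-separated in $L_2(P)$, then
$$\log N\le K'\,(LR/\epsilon)^2(1+R/\sigma)^2,$$
where $K'$ is universal.

(ii) Let $f(x,h)=\max_{j\le d}(h_j+x_j)$ with $h$ standard normal, so that $L=\sigma=1$. The number of brackets of size $1/2$ needed to cover $\{f(x,\cdot):\|x\|\le1\}$ tends to infinity with $d$.

**Proof.** (i) The means of these functions lie in $[-LR,LR]$. Some $N'\ge N\epsilon/(5LR)$ of them have means in one interval of length $\epsilon/2$. After centering, these are $\epsilon/2$-separated.

By the central limit theorem, Fatou's lemma and (4), the centered Gaussian vector with their covariance has expected maximum at most $KLR(1+R/\sigma)$. Sudakov's inequality [13] bounds the same expectation below by a universal multiple of $\epsilon\sqrt{\log N'}$. The claim follows.

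(ii) Suppose that $k$ brackets suffice for arbitrarily large $d$. One bracket $[l,u]$ then contains $f(e_j,\cdot)$ for all $j$ in a set $J$ with $|J|\ge d/k$. Since $E\max_{j\le d}h_j=\sqrt{2\log d}+o(1)$,

$$Eu\ge1+E\max_{j\in J}h_j=1+\sqrt{2\log d}+o(1).$$

On the other hand,

$$El\le E\max_jh_j+P\{h_1+1\ge\max_jh_j\}=\sqrt{2\log d}+o(1).$$

This contradicts $E(u-l)\le1/2$. □

Theorem 1 therefore cannot be obtained by improving the covering type. For a fixed problem satisfying the hypotheses of [19], the derivatives do converge at the rate $n^{-1/2}$. Uniformly over problems of all sizes satisfying A1, the objective differences keep that rate, and so do the solutions under quadratic growth. The derivatives do not.

## 7 Appendix

A function $u$ has *variance factor* $v$ under $Q$ if $\log E_Qe^{r(u-E_Qu)}\le vr^2/2$ for all real $r$. We use the following known facts.

**(F1)** [4] One has $E_Pu\le H(P|Q)+\log E_Qe^u$. Consequently, $|E_Pu-E_Qu|\le\sqrt{2vH(P|Q)}$ if $u$ has variance factor $v$ under $Q$. A function with values in an interval of length $2r$ has variance factor $r^2$ (Hoeffding's lemma). If $u$ has conditional variance factor $v_1$ and its conditional mean has variance factor $v_2$, then $u$ has variance factor $v_1+v_2$.

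**(F2)** [1] Let $Q$ have a density with $-\nabla^2\log Q\succeq I/t$. Then $H(P|Q)\le\frac t2\mathcal I(P|Q)$ and $\operatorname{Var}_Qu\le t\,E_Q\|\nabla u\|^2$. Every $\ell$-Lipschitz function has variance factor $t\ell^2$ under $Q$.

**(F3)** [4] Relative entropy is the relative entropy of a marginal plus the mean relative entropy of the conditional laws. In particular, the mutual information between $w$ and $Z$ is at most $E\,H(\text{law}(w|Z)\,|\,Q)$ for every $Q$. If $Z_1,\dots,Z_n$ are independent, the mutual informations between $w$ and the $Z_i$ sum to at most that between $w$ and $(Z_1,\dots,Z_n)$.

**(F4)** (de Bruijn's identity in relative form; see [24].) For laws $P,Q$ with Gaussian tails and $t>0$,
$$\frac d{dt}H(P*\gamma_t|Q*\gamma_t)=-\tfrac12\,\mathcal I(P*\gamma_t|Q*\gamma_t).$$
We use this only when $\nabla\log(Q*\gamma_t)$ is Lipschitz.

**Lemma 3.** Let $\lambda$ satisfy (6), and put $\lambda_t=\lambda*\gamma_t$ and $s_t=\nabla\log\lambda_t$. For $t>0$:

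(i) $-3I\preceq\nabla s_t\preceq0$.

(ii) $\|\nabla^2s_t[e,e]\|\le6/\sqrt t$ for every unit vector $e$. All space derivatives of $s_t$ of positive order are bounded, uniformly for $t$ in compact subsets of $(0,\infty)$.

(iii) If $\pi$ is supported in $\{\|x\|\le R\}$ and $\mu_t=\pi*\lambda_{2t}$, then $\|\nabla\log\mu_t-s_{2t}\|\le3R$ and $\nabla^2\log\mu_t\preceq9R^2I$.

**Proof.** Let $g$ have a positive density with Lipschitz score $s$. Add an independent vector to $g$, and let $\mu$ be the density of the sum. Write $E_y$ and $\operatorname{Cov}_y$ for conditioning on the sum being $y$. Differentiation under the integral gives

$$\nabla\log\mu(y)=E_y\,s(g),\qquad\nabla^2\log\mu(y)=E_y\nabla s(g)+\operatorname{Cov}_y(s(g)). \tag{16}$$

Take $g\sim\lambda$ and an added vector with law $\gamma_t$. Then (16) gives the lower bound in (i). The upper bound holds because convolution preserves log-concavity.

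Next take $g\sim\lambda_{2t}$ and an added vector with law $\pi$. Given that the sum is $y$, we have $\|s_{2t}(g)-s_{2t}(y)\|\le3R$. So (16) and (i) give (iii).

For (ii), return to the first choice. The conditional laws of $g$ form an exponential family with natural parameter $y/t$, and they satisfy the hypothesis of (F2) with parameter $t$. For unit vectors $e$ and $e'$, two differentiations of the first identity in (16) give

$$\partial_e^2\,\langle e',s_t(y)\rangle=t^{-2}\operatorname{Cov}_y\big(\langle e',s_0(g)\rangle,\ \langle e,g-E_yg\rangle^2\big).$$

By (F2), the two variables have variances at most $9t$ and $4t^2$. The Cauchy–Schwarz inequality gives the bound $6/\sqrt t$. Higher derivatives are powers of $1/t$ times joint cumulants, of order at least two, of Lipschitz functions of $g$. By (F2), these cumulants are bounded uniformly in $y$. □
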